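# The Limits of Cable Selection for Single-Sink Buy-at-Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grandoni and Italiano obtained a 24.92 approximation for splittable single-sink buy-at-bulk by changing which cable types a randomized aggregation scheme uses. We show how far any such change can go. With exact Steiner trees, the best expected ratio of the scheme, over all deterministic rules that see only the cable types, lies between $8+2\sqrt{15}>15.74$ and $15.85$. With a black-box 1.55-approximate Steiner routine, as in the 24.92 bound, it lies between $17.97$ and $18.35$. Both lower bounds are exact when consecutive cable costs differ by a factor of at least five. Even a randomized rule that reads the whole instance before the run cannot beat $9.96\ldots$. With exact Steiner trees this constant is tight in the limit of widely separated costs, and $13.28$ is always achievable. With the 1.39-approximate Steiner algorithm, our two rules give expected ratios $17.60$ and $14.84$; the best published bound we know is $20.41$. The lower bounds concern the cost that the scheme actually pays, without post-processing. They are not hardness results for the problem.

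## 1 Introduction

A supplier may list many sizes of cable, while a network is usually built from a few of them, in tiers. Too many tiers are wasteful, because traffic must be regrouped at each one. Too few are also wasteful, because some traffic fits none of them.

This choice is central to algorithms for *Single-Sink Buy-at-Bulk* (SSBB). The input is an undirected graph with edge lengths $c(e)$, demands on its nodes, a sink $r$, and a *catalog* of $k$ cable types. Type $s$ has capacity $\mu_s$, cost $\sigma_s$ per unit length, and *rate* $\delta_s=\sigma_s/\mu_s$. Larger cables have lower rates. We must buy cables of least total cost that carry all demand to $r$. Flow may be split, and an edge may receive several cables.

Guha, Meyerson and Munagala [9] gave the first constant approximation, and Talwar [12] reduced it to 216. Gupta, Kumar and Roughgarden [10] introduced a scheme that selects some cable types and then regroups the demand at random, once for each selected type. Grandoni and Italiano [7] asked how much a better selection could gain. They removed the rounding of the catalog used in [10] and gave a new selection rule with ratio 24.92. Grandoni and Rothvoß [8] later reached 20.41 with a variant of the scheme.

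We determine almost exactly what deterministic selection can achieve in the scheme of [7], and we bound what any selection can achieve. A *catalog rule* selects types by looking only at the catalog; the rule of [7] is a deterministic one. A *general rule* may use the whole instance and random bits, but selects before the rounds begin. Let $\rho\in[1,2]$ be the ratio of the Steiner tree routine, put $a=2+\rho$, and define
$$D(a)=\left(\sqrt a+\sqrt{a+2}\right)^2,\qquad R(a)=\min_{\beta>1}\frac{a\beta+2}{\ln\beta}.$$
No deterministic catalog rule beats $D(a)$, and no general rule beats $R(a)$. The table compares these limits with the expected ratios of our two rules.

| $\rho$ | lower bound $D(a)$ | deterministic rule | lower bound $R(a)$ | randomized rule |
|---|---|---|---|---|
| 1 | 15.74 | 15.85 | 9.96 | 13.28 |
| 1.39, from [1] | 17.32 | 17.60 | 11.04 | 14.84 |
| 1.55, as in [7] | 17.97 | 18.35 | 11.48 | 15.47 |

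The lower bounds in the first row hold for every Steiner routine. The others hold for a worst-case $\rho$-approximate routine.

Call a catalog *$\Lambda$-separated* if $\sigma_{s+1}\ge\Lambda\sigma_s$ for all $s$. For $\Lambda\ge5$, the optimum over deterministic catalog rules on such catalogs is exactly $D(a)$. The optimum over general rules tends to $R(a)$ as $\Lambda\to\infty$. On unrestricted catalogs, the gaps in the table remain open.

**Related Work.** The analyses in [7,8,10] are upper bounds for particular rules. We know of no earlier lower bound that addresses the choice of rule. Our instances turn that choice into a variant of *online bidding*, whose optimal ratios are 4 for deterministic strategies and $e$ for randomized ones [2]. The recurrence in Theorem 1 and the logarithmic averaging in Theorems 2 and 5 adapt standard ideas from that problem. Similar ideas appear in multislope ski rental [11]. Lemma 1 sharpens Lemma 1 of [7] by the core-detouring idea of [3], which was brought to SSBB in [8]. A padded depth-first list like the one in its proof also appears in [13]. Splitting each cost into a linear part and a fixed part is the rent-or-buy viewpoint of [4,5].

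**Preliminaries.** Capacities and costs are positive integers, with $\mu_1<\dots<\mu_k$, $\sigma_1<\dots<\sigma_k$ and $\delta_1\ge\dots\ge\delta_k$. As in [7], an integer demand is represented by unit-demand nodes, called *units*, attached by edges of length zero. Dummy units at the sink make the total demand a multiple of every capacity. We write $APX$ for the cost of the scheme, $OPT$ for the optimal cost, and $OPT(s)$ for the amount that a fixed optimal solution spends on type $s$.

Section 2 describes the scheme and bounds its cost for any selection. Section 3 proves the lower bounds, and Section 4 gives the two rules.

## 2 The Algorithm

The scheme uses the following *aggregation* procedure [7,10]. Suppose the nodes of a tree hold integer loads whose sum is a multiple of $U$. The procedure rounds each load up or down to a multiple of $U$, preserves its expectation, and moves at most $U$ load across each edge.

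A *selection* is a nonempty sequence $I=(i_1<\dots<i_n)$ of types. In [7] it must contain $1$ and $k$. Our lower bounds do not need this restriction. Our deterministic rule obeys it, while our randomized rule need not.

The initial round aggregates with $U=\mu_{i_1}$ on a $\rho$-approximate Steiner tree spanning $r$ and all units. It places one cable of type $i_1$ on each edge that carries flow. Units that hold load are called *active*. Next, each pair $i<j$ of consecutive selected types has a round $(i,j)$, which begins with load $\mu_i$ at each active unit.

**Collection.** Mark each active unit independently with probability $p=\sigma_i/\sigma_j$. The marked units and $r$ are the *collectors*. Each active unit sends its load to a nearest collector on its own path of type $i$ cables.

**Aggregation.** Aggregate with $U=\mu_j$ on a $\rho$-approximate Steiner tree spanning the collectors. Each edge that carries flow gets one type $j$ cable.

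**Redistribution.** A collector that now holds $m\mu_j$ chooses a uniformly random set of $m$ of its senders. It returns $\mu_j$ to each on a shortest path of type $j$ cables.

The final round sends each remaining load to $r$ on its own shortest path of type $i_n$ cables. All installed cables are paid for.

A collector with $m$ senders has expected load $m\mu_i$ after aggregation. Hence, given the marks, each active unit stays active with probability $\mu_i/\mu_j$. This has two consequences.

* **(F1)** Each unit is active at the start of round $(i,j)$ with probability $1/\mu_i$. It is active in the final round with probability $1/\mu_{i_n}$.
* **(F2)** Given the marks, the expected redistribution cost of a unit is $\delta_j/\delta_i$ times its collection cost.

Let $\gamma(p)=2(1-p)/(2-p)$, and note that $\gamma(p)\le1-p/2$. For $i<j$ and $p=\sigma_i/\sigma_j$, define
$$g_{ij}(x)=\min\{a\delta_ix,\ (\rho+\gamma(p))\sigma_j\}+\min\{2\delta_jx,\ \gamma(p)\sigma_j\},$$
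$$G_I(x)=\rho\sigma_{i_1}\min\{x,1\}+\sum_{t<n}g_{i_ti_{t+1}}(x)+\delta_{i_n}x. \tag{1}$$

**Lemma 1.** *For every selection $I$, we have $E[APX]\le\sum_s apx_I(s)\,OPT(s)$, where $apx_I(s)=G_I(\mu_s)/\sigma_s$.*

*Proof.* The function $G_I$ is concave, nondecreasing and zero at zero, so it is subadditive. The flow $f$ of the optimal solution therefore satisfies
$$\sum_ec(e)G_I(f_e)\le\sum_sapx_I(s)\,OPT(s).$$
A single-sink flow problem with nondecreasing concave costs has an optimal solution supported on a tree (see, e.g., [6, Proposition 1]). So the same inequality holds for the flow $x$ of some tree $T$ rooted at $r$, where $x_e$ counts the units below $e$. It remains to show that $E[APX]\le\sum_{e\in T}c(e)G_I(x_e)$.

The first and last terms of (1) pay for the initial and final rounds. Consider round $(i,j)$. Condition on the active units, and let $m_e$ of them lie below $e$. The paths of $T$ from the marked units to $r$ use $e$ with probability at most $\min\{1,pm_e\}$. So the expected aggregation cost is at most $\sum_ec(e)\rho\min\{\sigma_im_e,\sigma_j\}$.

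For collection, place the active units at consecutive integers in depth-first order. Put a copy of $r$ at every other integer, and mark these copies independently with probability $p$. Assign each integer to the nearest marked integer, breaking ties to the right. Routing these assignments in $T$ costs at least as much as the collection step.

The active units below $e$ form an interval, and an assignment uses $e$ only if it enters or leaves that interval. By translation invariance, each integer receives one assignment in expectation. So at most $2m_e$ assignments use $e$ in expectation. Again by translation invariance, the expected number that cross a fixed gap equals the expected length of an assignment, which is
$$\sum_{d\ge1}(1-p)^{2d-1}=\frac{\gamma(p)}{2p}.$$
The interval has two boundary gaps. Hence the expected collection cost is at most $\sum_ec(e)\min\{2\sigma_im_e,\gamma(p)\sigma_j\}$.

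By (F1), $E[\sigma_im_e]=\delta_ix_e$. Jensen's inequality, (F2) and $\delta_j\le\delta_i$ now bound the round by $\sum_ec(e)g_{ij}(x_e)$. □

## 3 Lower Bounds for Every Cable-Selection Rule

Our catalog has slowly falling rates and very rapidly growing capacities. Our graph is a star in which the demand of each leaf exactly fills one cable of some type $s$. The optimum pays for that cable once. The scheme moves the demand again in every round that ends above $s$.

The argument also tolerates other marking probabilities. In this section only, fix $\alpha\in[0,1]$ and put $a=2+\alpha\rho$. Together with its selection, a rule may choose any marking probability $p\ge\alpha\sigma_i/\sigma_j$ for round $(i,j)$. The case $\alpha=1$ includes the scheme of Section 2, and $\alpha=0$ allows arbitrary probabilities. Note that $D(a),R(a)<20$.

**The instances.** Fix $\varepsilon\in(0,1/20]$ and an integer $N\ge1$, and let $q=1+1/N$. Take an integer $K$ with $q^{-K}\le\varepsilon$, put $k=2K$, and take an integer $M\ge q^k/\varepsilon$. Define
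$$\delta_s=N^s(N+1)^{k-s},\qquad\mu_1=1,\qquad\mu_{s+1}=M\mu_s^2,\qquad\sigma_s=\delta_s\mu_s.$$
Then $\delta_s/\delta_{s+1}=q$, and
$$\sigma_i\mu_s\le q^k\delta_j\mu_{j-1}^2\le\varepsilon\sigma_j\qquad\text{for all }i,s<j. \tag{2}$$
In particular, the catalog is $(1/\varepsilon)$-separated.

Let $Z\subseteq\{1,\dots,K\}$ be nonempty, and let $\Omega\ge2k\sigma_k/\varepsilon$ be a multiple of $\mu_k\prod_s\sigma_s$. Join a hub to $r$ by an edge of length $a$. For each $s\in Z$, create $\Omega/\sigma_s$ leaves of *class* $s$, each with demand $\mu_s$. Join the leaves to the hub by spokes of distinct lengths in $[1,1+\varepsilon]$.

If $\rho>1$, give each spoke a parallel edge that is $\rho$ times as long. Let the Steiner routine return an optimal tree with its spokes replaced by these edges. If $\rho=1$, the routine may be arbitrary.

For a selection $I$, put $bid_I(s)=20$ if $s<i_1$. Otherwise let $i_\tau$ be the last selected type that is at most $s$, and put
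$$bid_I(s)=\frac{a\delta_{i_\tau}+(a+2)\sum_{t>\tau}\delta_{i_t}}{\delta_s}.$$

**Lemma 2.** *On this instance, for every selection and all permitted marking probabilities,*
$$\frac{E[APX]}{OPT}\ge\frac1{1+5\varepsilon}\left(\frac{1-\varepsilon}{|Z|}\sum_{s\in Z}bid_I(s)-\varepsilon\right).$$

*Proof.* Use one type $s$ cable on each spoke of class $s$, and type $k$ cables from the hub to $r$. This gives
$$OPT\le\Omega\sum_{s\in Z}\left(1+\varepsilon+a\delta_k/\delta_s\right)\le(1+5\varepsilon)\,\Omega|Z|.$$

Consider round $(i,j)$, and condition on the active units. Call a leaf marked if it contains a marked unit. Load at a marked leaf stays there during collection. All other load goes to the marked leaf with the shortest spoke, which we call the *receiver*, or to $r$ if no leaf is marked.

Take a leaf of class $s<j$ with $m$ active units, where $1\le m\le\mu_s$. If it is unmarked, each of these units travels distance at least 2. By (F2), their collection and redistribution cost at least $X=2m\mu_i(\delta_i+\delta_j)$ in expectation. By (2), $X\le\sigma_j$.

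Suppose instead that the leaf is marked and is not the receiver. Before aggregation it holds $m\mu_i$, which lies strictly between $0$ and $\mu_j$. Afterwards it holds a multiple of $\mu_j$. Its tree edge therefore carries flow, at cost at least $\rho\sigma_j$.

We may thus charge the leaf
$$(1-p)^mX+\bigl(1-(1-p)^m\bigr)\rho\sigma_j,$$
provided that we subtract $2\sigma_k$ per round for the receiver. The charge is nondecreasing in $p$, so we may take $p=\alpha\sigma_i/\sigma_j$. Then $mp\le\varepsilon$ by (2), which gives $(1-p)^m\ge1-\varepsilon$ and $1-(1-p)^m\ge(1-\varepsilon)mp$. The charge is at least
$$(1-\varepsilon)\,m\mu_i(a\delta_i+2\delta_j).$$
By (F1), class $s$ is charged at least $(1-\varepsilon)\Omega(a\delta_i+2\delta_j)/\delta_s$ in expectation.

In the final round, class $s$ pays at least $\Omega a\delta_{i_n}/\delta_s$ in expectation. For $s\ge i_1$, these amounts sum to at least $(1-\varepsilon)\Omega\,bid_I(s)$. For $s<i_1$, the initial round must change the load of every class $s$ leaf, at cost at least $\sigma_{i_1}\ge20\sigma_s$ each. Finally, the subtracted terms total at most $2k\sigma_k\le\varepsilon\Omega$. □

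Against a deterministic catalog rule, we can choose a single class after seeing the selection.

**Theorem 1.** *With a worst-case $\rho$-approximate Steiner routine, every deterministic catalog rule has worst-case expected ratio at least $D(2+\alpha\rho)$. This holds on $\Lambda$-separated catalogs, for every $\Lambda$.*

*Proof.* Fix $C$ with $a<C<D(a)$, and choose $N$ so that $qC<D(a)$. We claim that, for large $K$, every selection has some $s\le K$ with $bid_I(s)>C$. The theorem then follows from Lemma 2 with $Z=\{s\}$ and $\varepsilon\to0$.

Suppose that $bid_I(s)\le C$ for all $s\le K$. Then $i_1=1$. Since $bid_I(s)\ge aq^{s-i_\tau}$, the number $m$ of selected types in $\{1,\dots,K\}$ is at least $K/(1+\log_qC)$.

Put $X_t=\sum_{u\ge t}\delta_{i_u}$ and $v_t=\delta_{i_t}/X_t\le1$. The bound for $s=1$ gives $v_1\ge a/C$. For $t<m$, the bound for $s=i_{t+1}-1$ reads
$$aX_t+2X_{t+1}\le qC\delta_{i_{t+1}}.$$
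Dividing by $X_{t+1}=(1-v_t)X_t$ and applying Cauchy–Schwarz,
$$qCv_{t+1}\ge\frac a{1-v_t}+2=v_t\left(\frac a{1-v_t}+\frac{a+2}{v_t}\right)\ge D(a)\,v_t.$$
So $v_t$ grows geometrically, which contradicts $v_m\le1$ for large $K$. □

A rule that sees the graph could adapt to a single class. We therefore present all classes at once.

**Theorem 2.** *With a worst-case $\rho$-approximate Steiner routine, every general rule has worst-case expected ratio at least $R(2+\alpha\rho)$. This holds on $\Lambda$-separated catalogs, for every $\Lambda$.*

*Proof.* Take $Z=\{1,\dots,K\}$, and put $R'=R(a)N\ln q<20$. We show that every selection satisfies
$$\sum_{s\le K}bid_I(s)\ge R'(K-N)-2N. \tag{3}$$
This is clear if $i_1>K$. Otherwise let $j_1<\dots<j_m$ be the selected types up to $K$. Put $j_{m+1}=K+1$ and $d_t=j_{t+1}-j_t$. For $j_1\le s\le K$,
$$bid_I(s)\ge\sum_{t\le m:\ j_{t+1}>s}(aq^{d_t}+2)\frac{\delta_{j_{t+1}}}{\delta_s}-\frac{2\delta_{K+1}}{\delta_s}.$$
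We have $aq^d+2\ge R(a)\,d\ln q$ and $\sum_{s=j_1}^{j-1}\delta_j/\delta_s=N(1-q^{j_1-j})$. Hence
$$\sum_{s=j_1}^Kbid_I(s)\ge R'\sum_{t\le m}d_t\left(1-q^{j_1-j_{t+1}}\right)-2N.$$
Here $\sum_td_t=K+1-j_1$ and $\sum_td_tq^{j_1-j_{t+1}}\le\sum_{u\ge1}q^{-u}=N$. Each $s<j_1$ contributes $20>R'$, which proves (3).

The instance does not depend on the selection, so Lemma 2 and (3) also apply to any distribution over selections. Let $K\to\infty$, then $N\to\infty$ and $\varepsilon\to0$. □

**Remark 1.** Tuning the marking probabilities does not remove the barrier. For $\alpha=0$ and any Steiner routine, the two theorems give $6+4\sqrt2>11.65$ and $R(2)>7.18$.

## 4 A Nearly Optimal Cable-Selection Rule

From now on $p=\sigma_i/\sigma_j$, $a=\rho+2$ and $b=\rho+4$.

The rule of [7] moves from small cables to large ones, and tests costs and rates separately. Ours moves in the opposite direction and uses one test, in which a saving in cost can pay for a loss in rate. Fix a parameter $y>0$, and put
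$$p_0=\frac y{y+b},\qquad C=\frac{a+y}{p_0}=a+b+y+\frac{ab}y.$$
The least possible value of $C$ is $D(a)$, attained at $y=\sqrt{ab}$.

The rule keeps a running sum $\Phi$ of rates. Given $\Phi$, we say that type $i$ *covers* type $s$ if
$$\frac{b\Phi+a\delta_i}{\delta_s}+\frac{y\sigma_i}{\sigma_s}\le C. \tag{4}$$

**Covering rule:** *Start with $m=k$ and $\Phi=\delta_k$. Pick the smallest $i\le m$ that covers all of $i,\dots,m$. If $i$ also covers all smaller types, stop. Otherwise let $m'<i$ be the largest smaller type that it does not cover, and repeat with $(m,\Phi)$ replaced by $(m',\Phi+\delta_i)$. Select all picked types, together with $1$ and $k$.*

**Lemma 3.** *Every iteration starts with $y\Phi\le(a+y)\delta_m$ and is able to pick a type. In every iteration but the last, $\sigma_{m'}<p_0\sigma_i$.*

*Proof.* The invariant holds initially. It implies that every $s\le m$ satisfies
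$$C\delta_s-b\Phi\ge(a+y)\delta_s\ge y\Phi. \tag{5}$$
In particular, every $s\le m$ covers itself, so $m$ is a candidate.

Suppose that the iteration is not the last, and put $p=\sigma_{m'}/\sigma_i$. Since $m'$ was not picked, it fails to cover some $s$ with $m'<s\le m$. Type $i$ covers every such $s$. Thus
$$a\delta_{m'}+\frac{py\sigma_i}{\mu_s}>C\delta_s-b\Phi\ge a\delta_i+\frac{y\sigma_i}{\mu_s}.$$
Eliminating $\sigma_i$ and using (5), we obtain
$$a\delta_{m'}>L(p),\qquad\text{where }L(u)=u\,a\delta_i+(1-u)\,y\Phi. \tag{6}$$
Since $i$ does not cover $m'$, it follows that $H(p)>C$, where
$$H(u)=\frac{a(b\Phi+a\delta_i)}{L(u)}+\frac yu.$$
The function $H$ is convex on $(0,1]$. We have $H(1)\le C$, because $i$ covers itself. Also $L(p_0)=p_0(b\Phi+a\delta_i)$, so $H(p_0)=C$. Hence $H\le C$ on $[p_0,1]$, and $p<p_0$.

Finally, $a\delta_{m'}\ge L(u)$ holds at $u=p$ by (6), and at $u=1$ because $m'<i$. It therefore holds at $u=y/(a+y)$, which lies in $[p_0,1]$. This says that $y(\Phi+\delta_i)\le(a+y)\delta_{m'}$, which is the next invariant. □

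**Theorem 3.** *Let $\rho\in[1,2]$ and $v=0.28\rho+0.63$.*

*(a) With $y=vb$, the covering rule gives expected ratio at most $a+b+vb+a/v$ on every instance.*

*(b) With $y=\sqrt{ab}$, it gives expected ratio at most $D(a)$ on every instance with a 5-separated catalog.*

*Proof.* We first check that
$$\rho+2\gamma(p)+yp\le y \tag{7}$$
for $p\le p_0$ in case (a), and for $p\le1/5$ in case (b). The left side has derivative $y-4/(2-p)^2$, which is positive on these ranges. So only the right endpoints matter.

In case (a), $p_0=v/(v+1)$, and (7) becomes $b(v+2)\le4(v+1)^2$. The difference of the two sides is $0.0336\rho^2-0.0988\rho+0.1076$, which is positive because its discriminant is negative. In case (b), (7) becomes $\rho+16/9\le\frac45\sqrt{(\rho+2)(\rho+4)}$. This holds at $\rho=1$ and $\rho=2$, and the right side is concave.

For a picked type $i=i_\tau$, put
$$\Psi(i)=\rho\sigma_1+\sum_{t<\tau}\bigl(\rho+2\gamma(\sigma_{i_t}/\sigma_{i_{t+1}})\bigr)\sigma_{i_{t+1}}.$$
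We claim that $\Psi(i)\le y\sigma_i$. Start with the smallest picked type $i$. If $i=1$, the claim is clear. Otherwise $\Psi(i)/\sigma_i=\rho+2\gamma(p)+\rho p$, where $p=\sigma_1/\sigma_i$. In case (a) this is at most $2\rho+1\le y$. In case (b) it is at most $y$ by (7).

Consecutive picked types have cost ratio below $p_0$ by Lemma 3, and at most $1/5$ in case (b). So (7) proves the claim by induction.

Every type $s$ is covered by the type $i$ picked in some iteration. In that iteration, $\Phi$ is at least the sum of the rates of the selected types above $i$. In (1), bound the terms up to type $i$ by their fixed parts, and the later terms by their linear parts. This gives
$$G_I(\mu_s)\le\Psi(i)+(a\delta_i+b\Phi)\mu_s\le C\sigma_s,$$
by the claim and (4). Lemma 1 completes the proof. □

### 4.1 Randomizing the Selection

A selection is a path in an acyclic graph whose nodes are the types, a start node and an end node. By (1), each $apx_I(s)$ is a sum over the arcs of this path. The following rule can therefore be computed from a unit-flow linear program with $O(k^2)$ variables.

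**Randomized rule:** *Draw $I$ from a distribution that minimizes $\max_sE[apx_I(s)]$.*

By Lemma 1, the minimax theorem and continuity, this rule has expected ratio at most $C$ whenever the following holds. For all weights $w_s>0$ with sum 1, some selection satisfies $\sum_sw_s\,apx_I(s)\le C$.

Fix such weights. Put $P_s=\sum_{u\le s}w_u/\delta_u$ and $P=P_k$. For $x\in[P_{s-1},P_s)$, write $\delta(x)=\delta_s$ and $\mu(x)=\mu_s$. Let $Q(x)=\int_x^Pdt/\mu(t)$. Then $\int_0^P\delta(x)\,dx=1$, and for all $A,B\ge0$ and $x\in[0,P]$,
$$\sum_s\frac{w_s}{\sigma_s}\min\{A\mu_s,B\}=\int_0^P\min\left\{A,\frac B{\mu(t)}\right\}dt\le Ax+BQ(x). \tag{8}$$

Let $V(j)$ be the least value of $\sum_sw_s\,apx_I(s)$ over selections that end at $j$, with the last term of (1) omitted. Define
$$F(0)=0,\qquad F(x)=\min_i\{V(i)+a\delta_ix\}\quad\text{for }x>0.$$
The function $F$ is nondecreasing and concave. Some selection has weighted cost at most $F(P)$, so it suffices to bound $F(P)$.

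**Lemma 4.** *For every type $j$, all $x_0,x_1\in[0,P]$ and all $x_2>x_0$,*
$$F(x_2)-F(x_0)\le\delta_j(ax_2+2x_1)+\sigma_j\bigl((\rho+1)Q(x_0)+Q(x_1)\bigr).$$

*Proof.* We have $F(x_2)\le V(j)+a\delta_jx_2$. If $x_0=0$, use $V(j)\le\rho\sigma_jQ(0)$. Otherwise let $i$ attain the minimum in $F(x_0)$. If $i\ge j$, then $F(x_2)-F(x_0)\le a\delta_ix_2\le a\delta_jx_2$. If $i<j$, append $j$ to the selection that attains $V(i)$. By (8) and $\gamma\le1$,
$$V(j)\le V(i)+a\delta_ix_0+(\rho+1)\sigma_jQ(x_0)+2\delta_jx_1+\sigma_jQ(x_1).$$
The first two terms on the right sum to $F(x_0)$. □

**Theorem 4.** *For $\rho\in[1,2]$, the randomized rule gives expected ratio at most*
$$(\rho+5)\Big/\ln\frac{9\rho+24}{7\rho+14}.$$

*Proof.* Put $A=3\rho+8$, $B=2\rho+3$ and $\psi(x)=\mu(x)Q(x)$. For $x\in(0,P)$, let $x_0$ be the least point of $[0,P]$ with $Q(x_0)\le2Q(x)$. Apply Lemma 4 to the type at $x$, with $x_1=x$ and $x_2=3x$. This gives
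$$\delta(x)\ge\frac{F(3x)-F(x_0)}{Ax+B\psi(x)}.$$
Let $dF$ be the measure that gives $[0,x)$ mass $F(x)$. Integrating over $x$ and exchanging the integrals yields
$$1\ge\int_{[0,P)}\Gamma(z)\,dF(z),\qquad\Gamma(z)=\int_{z/3}^{z^+}\frac{dx}{Ax+B\psi(x)}, \tag{9}$$
where $z^+$ is defined by $Q(z^+)=Q(z)/2$.

We bound $\Gamma(z)$ using the fact that $\mu$ is nondecreasing. For $x\le z$, we have $\psi(x)\le\psi(z)+z-x$. For $z\le x\le z^+$, substitute $u=1-Q(x)/Q(z)\in[0,1/2]$. Then
$$dx=\mu(x)Q(z)\,du,\qquad x-z\le\mu(x)Q(z)\,u,\qquad\psi(x)=\mu(x)Q(z)(1-u).$$
Since $\mu(x)Q(z)\ge\psi(z)$, it follows that
$$\frac{dx}{Ax+B\psi(x)}\ge\frac{du}{A(z/\psi(z)+u)+B(1-u)}.$$
Let $\theta=z/(z+\psi(z))$. Put $t=x/(z+\psi(z))$ on the first range and $t=\theta+(1-\theta)u$ on the second. The two bounds combine to give
$$\Gamma(z)\ge\int_{\theta/3}^{(1+\theta)/2}\frac{dt}{At+B(1-t)}=\frac1{A-B}\ln\frac{B+(A-B)(1+\theta)/2}{B+(A-B)\theta/3}.$$
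The last fraction is monotone in $\theta$. It equals $\frac{5\rho+11}{4\rho+6}$ at $\theta=0$ and $\frac{9\rho+24}{7\rho+14}$ at $\theta=1$. The second value is no larger than the first, because $\rho^2+3\rho\le10$. As $A-B=\rho+5$, (9) gives the stated bound on $F(P)$. □

On separated catalogs, the concavity of $F$ lets us approach the lower bound of Theorem 2. Let $\beta$ attain the minimum in $R(a)$. It satisfies $a\beta(\ln\beta-1)=2$, so $\beta<4$. Put $h=\ln\beta$ and $J(X)=\int_1^\beta F(Xu)\,du/u$.

**Lemma 5.** *Let $X\ge0$, $\nu>0$ and $\lambda=\min\{h,\ \nu/(X+2\nu/3)\}$. Then*
$$J(X+\nu)-J(X)\le\lambda\left(F\left(X+\frac{(\beta-1)\nu}\lambda\right)-F(X)\right).$$

*Proof.* Both sides are linear in $F$, vanish on constants, and depend only on a bounded part of $[X,\infty)$. There, a nondecreasing concave function is a constant plus a bounded pointwise limit of nonnegative combinations of the functions $\min\{x,T\}$ with $T>X$. It suffices to treat these functions.

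For such a function, the right side is $\min\{\lambda(T-X),(\beta-1)\nu\}$. The left side is at most $(\beta-1)\nu$ and at most $h(T-X)$. It remains to bound it by $\lambda(T-X)$ when $\lambda<h$. In that case $X>0$, because $h<3/2$. Scale so that $X=1$, and put $Y=1+\nu=(3+\lambda)/(3-2\lambda)$.

For $1\le T\le\beta$, the left side has derivative $\min\{\ln T,\ln Y\}$ in $T$. It is therefore convex on this range, and it vanishes at $T=1$. So we may assume that $T\ge\beta$, which gives $J(1)=\beta-1$. Splitting $J(Y)$ at $u=\beta e^{-\lambda}$,
$$J(Y)-J(1)\le Y(\beta e^{-\lambda}-1)+\lambda T-(\beta-1).$$
This bound is at most $\lambda(T-1)$ precisely when
$$\beta\left((3+\lambda)e^{-\lambda}-3+2\lambda\right)\le2\lambda^2.$$
The expression in parentheses and its derivative vanish at $\lambda=0$. Its second derivative is $(1+\lambda)e^{-\lambda}\le1$. It is thus at most $\lambda^2/2$, and $\beta<4$ finishes the proof. □

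**Theorem 5.** *For $\rho\in[1,2]$ and $\Lambda>1$, the randomized rule gives expected ratio at most $R(a)+a/(\Lambda-1)$ on every instance with a $\Lambda$-separated catalog.*

*Proof.* For a type $j$, put $X=P_{j-1}$, $\nu=w_j/\delta_j$ and $\eta_j=\sum_{s>j}w_s\sigma_j/\sigma_s$. Then $\sigma_jQ(X)=w_j+\eta_j$. Apply Lemma 5, and then Lemma 4 with $x_0=x_1=X$. Since $a\le2b/3$,
$$J(P_j)-J(P_{j-1})\le a(\beta-1)w_j+\lambda\delta_j(bX+a\nu)+a\lambda\eta_j\le(a\beta+2)w_j+ah\eta_j.$$
Separation gives $\sum_j\eta_j\le1/(\Lambda-1)$. Summing over $j$,
$$hF(P)\le J(P)\le a\beta+2+\frac{ah}{\Lambda-1}.$$
Dividing by $h$ proves the theorem. □
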